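# Rank Locking: What the LoRA+ Learning Rate Ratio Buys

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many training steps LoRA+ saves over LoRA with a well-tuned shared learning rate, and whether the saving grows with the width $n$. We work with single-example SignSGD, the proxy for Adam used in the scaling theory of LoRA, but draw a fresh example at every step. Standard LoRA then *locks*: the columns of $B$ take at most two values up to sign, so the adapter has rank at most two for nearly $\sqrt n$ steps, whatever its nominal rank. This holds for any loss and downstream network, under non-degeneracy conditions. The LoRA+ ratio removes the lock and gives a speedup polynomial in $n$ on linear regression. On a classification task, we determine the tuned training time for every ratio $\lambda=\eta_B/\eta_A\in[1,n]$. It is $\Theta(\sqrt{n/\lambda})$ when $B$ starts at zero and $\Theta(\sqrt\lambda)$ when $A$ starts at zero. We also give least-squares problems on which the speedup under Adam is unbounded.

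## 1 Introduction

Large pretrained models are usually adapted to a new task by training a small number of additional parameters. The most common method is Low Rank Adaptation, or LoRA (Hu et al., 2021), which adds a trainable product $BA$ of rank at most $r$ to a frozen weight matrix of width $n$. Hayou, Ghosh and Yu (2024a) argued that $A$ and $B$ should not share a learning rate. They call finetuning *efficient* if the features stay bounded and each factor changes them by $\Theta(1)$ per step. From this they derive $\eta_A=\Theta(n^{-1})$ and $\eta_B=\Theta(1)$, whichever factor starts at zero. Their method, LoRA+, fixes a large ratio $\lambda=\eta_B/\eta_A$ and tunes the remaining rate.

Efficiency describes the size of the updates on one repeated example. It does not say what is lost when training is inefficient. *Is there anything that a tuned shared learning rate cannot learn quickly, and if so, how slow is it?* We show that what is lost is rank, which a single example cannot reveal. Table 1 gives the cost on a task that we solve up to constants.

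| | $\lambda=1$ (LoRA) | $\lambda=n$ (LoRA+) | $1\le\lambda\le n$ |
|---|---|---|---|
| `Init[1]` ($B_0=0$) | $\Theta(\sqrt n)$ | $\Theta(1)$ | $\Theta(\sqrt{n/\lambda})$ |
| `Init[2]` ($A_0=0$) | $\Theta(1)$ | $\Theta(\sqrt n)$ | $\Theta(\sqrt\lambda)$ |

*Table 1: Number of steps needed with the best constant learning rate (Theorem 3).*

**Related Work.** The closest work is Hayou et al. (2024b). They find that with $B_0=0$, the largest shared rate that keeps the adapter output bounded is $\Theta(n^{-1/2})$. At this rate both factors contribute, and the defect they identify is the growth of an internal feature. Chen et al. (2026) extend the single-example SignSGD analysis to growing rank. Liao and Yu (2026) treat the contribution of $A_0$ as noise and suppress it with a smaller initialization. These results concern feature magnitudes and do not bound the time needed to reach a given loss. Empirically, a tuned shared rate is often competitive (Lee et al., 2026). It is also known that, under scale-invariant optimizers, the ratio can be traded for the LoRA multiplier or the initialization scale (Schulman et al., 2025; Li et al., 2026).

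Small initialization is known to align neurons (Maennel et al., 2018) and to favor low rank in matrix factorization (Li et al., 2021). Vasudeva et al. (2025) study neuron directions under sign descent, and Liu et al. (2026) study the effective rank of LoRA under SGD. Our mechanism belongs to this family, but the constraint it imposes is exact at finite width and lasts polynomially many steps.

**Contributions.** We prove rank locking for general networks (Theorem 1) and deduce a polynomial separation between LoRA+ and tuned LoRA on linear regression (Theorem 2). We then prove the matching bounds of Table 1 (Theorem 3) and a qualitative separation for Adam (Theorem 4). To our knowledge, these are the first bounds showing that the advantage of LoRA+ over tuned LoRA can grow polynomially with width. The factorization of the sign update in (1) is taken from Hayou et al. (2024a).

## 2 Setup and Definitions

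We consider a frozen network with one trainable layer,
$$\bar Z=\Big(W^*+\tfrac1rBA\Big)Z,\qquad A\in\mathbb R^{r\times n},\quad B\in\mathbb R^{n\times r}.$$
The LoRA multiplier is fixed at $\alpha=1$. The $j$-th *component* is the pair $(a_j,b_j)$ formed by row $j$ of $A$ and column $j$ of $B$. The two initializations are:

- `Init[1]`: $B_0=0$, and $A_0$ has i.i.d. $\mathcal N(0,1/n)$ entries.
- `Init[2]`: $A_0=0$, and $B_0$ has i.i.d. $\mathcal N(0,1)$ entries.

At step $t\ge1$ we draw a fresh i.i.d. example. Let $Z_t$ be the layer input and $g_t$ the gradient of the loss with respect to $\bar Z$. The gradients of $A$ and $B$ are outer products, so SignSGD reads
$$
\begin{aligned}
b_j^t&=b_j^{t-1}-\eta_B\operatorname{sign}(a_j^{t-1}\cdot Z_t)\operatorname{sign}(g_t),\\
a_j^t&=a_j^{t-1}-\eta_A\operatorname{sign}(b_j^{t-1}\cdot g_t)\operatorname{sign}(Z_t),
\end{aligned}\tag{1}
$$
with $\operatorname{sign}(0)=0$. Unless stated otherwise, we use (1) and `Init[1]`.

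**Toy Models.** Fix a dimension $d$. Let $U,V\in\mathbb R^{n\times d}$ be frozen matrices with independent $\mathcal N(0,1)$ entries. The layer input is $Z=Ux$, with $x$ uniform on the unit sphere, and the readout is $n^{-1}V^\top\bar Z$. The adapter therefore acts through the $d\times d$ matrix
$$F=\frac1{nr}V^\top BAU.$$

- *Regression.* The label is the pretrained prediction plus $Mx+\xi$, with independent noise $\xi\sim\mathcal N(0,I_d)$. We train on the squared loss. Up to a constant factor, the excess risk is $\mathcal R(F)=\|F-M\|_F^2$.
- *Matching.* The input is a pair $(x,z)$ of independent uniform unit vectors, and the label is $y=\operatorname{sign}(x\cdot z)$. We take $W^*=0$ and train the score $z^\top Fx$ on the logistic loss. The risk is $\mathcal R(F)=\mathbb E\log(1+e^{-yz^\top Fx})$.

**Definition 1 (Tuned Training Time).** $T_\varepsilon(\lambda)$ is the least $T$ for which some constant rates with $\eta_B=\lambda\eta_A>0$ give
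$$\mathbb P\Big(\min_{t\le T}\mathcal R(F_t)\le\varepsilon\Big)\ge\tfrac12.$$
The rates may depend on $n$ and on the task. The probability is over $U$, $V$, the initialization and the data.

**Notation.** We write $N=n\eta_A$ and $\Lambda=n/\lambda$, so that $\eta_B=N/\Lambda$. We put $\hat v=v/\|v\|$ and $\hat0=0$, and denote singular values by $\sigma_1\ge\sigma_2\ge\cdots$. In the toy models, $d,r,\varepsilon$ and the task are fixed, and $n$ is sufficiently large. The constants $c,C$ never depend on $n$ or $\lambda$.

## 3 An Intuitive Analysis of Rank Locking

In (1), all components receive the same two vectors. They differ only through two signs per step. Since $B_0=0$, the only source of disagreement is $A_0$.

The first step leaves $A$ unchanged, so the first two updates of $B$ are both computed from $A_0$. From the third step on, $a_j\cdot Z$ is the sum of an initial part of order $1$ and a learned part of order $N$. If $N\gg1$, the learned part decides the sign. The initialization has then supplied only two bits per component.

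One of these bits is irrelevant, because replacing $(a_j,b_j)$ by $(-a_j,-b_j)$ preserves both (1) and $BA$. Assume that all $a_j^0\cdot Z_1$ and $a_j^0\cdot Z_2$ are nonzero, and use this symmetry to arrange $a_j^0\cdot Z_1>0$. Divide the components into two *classes* according to the sign of $a_j^0\cdot Z_2$. Let $D_\pm^t=a_j^t-a_j^0$ for the first index $j$ of each class, and put $D_\pm^t=0$ for an empty class.

**Proposition 1 (Two Classes).** *Suppose that, for each nonempty class,*
$$|D_\pm^{t-1}\cdot Z_t|>\max_j|a_j^0\cdot Z_t|\qquad(3\le t\le T).\tag{2}$$
*Then for every $t\le T$, the pair $(a_j^t-a_j^0,\ b_j^t)$ is constant on each class. In particular, $\operatorname{rank}B_t\le2$.*

*Proof.* The claim holds at time $0$. Suppose it holds at time $t-1$. Then $\operatorname{sign}(b_j^{t-1}\cdot g_t)$ is constant on each class. So is $\operatorname{sign}(a_j^{t-1}\cdot Z_t)$, by the definition of the classes if $t\le2$ and by (2) otherwise. Hence the members of a class receive identical updates. ∎

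This suggests the following heuristic. To avoid the lock, one should take $N=O(1)$. Then $\eta_B=O(1/\Lambda)$, so after $t$ steps the adapter output is $O(t^2/\Lambda)$, and learning takes about $\sqrt\Lambda$ steps. A ratio of order $n$ is the smallest that allows fast learning while the initialization still separates the components.

## 4 Rank and Training Time at Large Width

We now make this picture rigorous. All remaining proofs are in Appendix A.

### 4.1 General Networks

**Assumption 1.** *Given the frozen weights, the following hold almost surely, with $K$ independent of $n$.*

1. *$0<\|Z\|^2\le Kn$.*
2. *For independent layer inputs $Z,Z'$, all $c\in\mathbb R$ and all $s\ge n^{-1/2}$,*
$$\mathbb P\big(|n^{-1}\operatorname{sign}(Z)\cdot Z'-c|\le s\ \big|\ Z'\big)\le Ks.$$
3. *For each $j$, $b_j^{t-1}\cdot g_t\ne0$ at $t=2$ and at least once in any two consecutive later steps.*

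Condition 2 is a two-example analogue of the alignment assumption of Hayou et al. (2024a). It says that an update computed on one example moves the feature of another by a spread-out amount of order $N$. Condition 3 excludes persistent ties and is our only requirement on the loss and the downstream network. In Appendix A.2 we verify the assumption for both toy models when $d\ge3$, and conditions 1 and 2 for ReLU features.

**Theorem 1 (Rank Locking).** *Under Assumption 1, for all $r$, $T$, learning rates and $L>0$,*
$$
\mathbb P\Big(\max_{t\le T}\operatorname{rank}B_t>2\Big)\le 8KT\max\Big\{\frac LN,\frac1{\sqrt n}\Big\}+\mathbb P\Big(\max_{j,\,t\le T}|a_j^0\cdot Z_t|>L\Big).
$$
*The last term is at most $2rTe^{-L^2/(2K)}$.*

At the shared rate $\Theta(n^{-1/2})$, the adapter thus has rank at most two for any $o(\sqrt{n/\log n})$ steps with probability tending to one, even if $r=n$. The same holds for the scheme of Liao and Yu (2026), which has $\operatorname{Var}(A_0)_{ij}=n^{-2}$, $\eta_A=\Theta(n^{-1})$ and $\eta_B=\Theta(1)$. Indeed, the rescaling $(A,B)\mapsto(\sqrt nA,B/\sqrt n)$ turns it into this shared rate. The theorem also covers deterministic schedules, with $N=n\min_t\eta_{A,t}$ and the same proof.

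Lowering the learning rate helps only once the adapter has become negligible.

**Corollary 1 (Locked or Idle).** *Under Assumption 1, let $r\le n$, $1\le\lambda\le n$ and $T=o((\Lambda/\log n)^{1/4})$. Put $N_*=(\Lambda\log n)^{1/4}$.*

- *If $N\ge N_*$, then $\max_{t\le T}\operatorname{rank}B_t\le2$ with probability tending to one.*
- *If $N\le N_*$, then $\mathbb E\max_{t\le T}\|r^{-1}B_tA_tZ\|_\infty\to0$ for an independent test input $Z$.*

### 4.2 How Many Steps Does the Ratio Save?

**Theorem 2 (Polynomial Speedup).** *In the regression model, let $3\le\operatorname{rank}M\le d\le r$ and $0<\varepsilon<\sum_{i\ge3}\sigma_i(M)^2$. There are constants $c,C>0$ such that*
$$T_\varepsilon(\lambda)\ge c\,(n/\lambda)^{1/4}\quad(1\le\lambda\le n),\qquad T_\varepsilon(\lambda)\le C\quad(\lambda\ge Cn).$$

So whenever the desired accuracy requires rank three, a width-independent training time requires $\lambda=\Omega(n)$ among ratios $\lambda\ge1$, and a ratio of that order achieves it. For the matching task we can identify the exact order.

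**Theorem 3 (Sharp Training Time).** *In the matching model, let $d\ge4$, $0<\varepsilon\le1/10$ and $r\ge r_0(d,\varepsilon)$. Uniformly in $1\le\lambda\le n$,*
$$
T_\varepsilon(\lambda)=\begin{cases}\Theta\big(\sqrt{n/\lambda}\big)&\text{with Init[1]},\\[2pt] \Theta\big(\sqrt\lambda\big)&\text{with Init[2]}.\end{cases}
$$
*Moreover, there is a constant $N_0$ with the following property. If $\eta_A\ge N_0/n$ under* `Init[1]`*, or $\eta_B\ge N_0/\sqrt n$ under* `Init[2]`*, then with probability at least $0.9$ the risk exceeds $1/10$ at every step $t\le n$.*

The efficiency criterion prescribes the same rates for the two initializations. Theorem 3 shows that these rates can be optimal for one and fail for the other: under `Init[2]`, the choice $\eta_B=\Theta(1)$ overwhelms $B_0$. The fast shared rate for `Init[2]` is of order $n^{-1/2}$, which lies outside the stable range found by Hayou et al. (2024b). Our linear readout tolerates this, but a nonlinear network need not.

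### 4.3 What Happens with Adam?

Adam uses gradient magnitudes, so Proposition 1 does not apply to it. A collapse still occurs when the initial gradient has rank one. We consider bias-corrected Adam (Kingma and Ba, 2015) with $0\le\beta_1<\sqrt{\beta_2}<1$, no stability constant, and the convention $0/0=0$.

**Theorem 4 (Unbounded Speedup with Adam).** *Let $\mathcal R(F)$ be a positive definite quadratic form in $F-M$. Suppose that $\nabla\mathcal R(0)=-kl^\top$ for nonzero $k,l\in\mathbb R^d$, and that $\nabla\mathcal R(skl^\top)\,l\ne0$ for all $s>0$. Train with full-batch Adam from* `Init[1]`*, with $r\ge d$.*

*(a) If $\eta_A=\eta_B=O(n^{-1/2})$, then $\sigma_2(F_t)\to0$ in probability for every fixed $t$.*

*(b) For every $\varepsilon>0$ there is a constant $C$ such that $T_\varepsilon(\lambda)\le C$ for all $\lambda\ge Cn$.*

If $\operatorname{rank}M\ge2$, then no shared rate in the stable range reaches a small loss in a bounded number of steps, while LoRA+ does. An example is
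$$2\mathcal R(F)=(F_{11}-1)^2+(F_{12}-1)^2+(F_{21}-1)^2+2(F_{22}-\tfrac12)^2.$$
Here $M$ has rank two, $k=l=(1,1)^\top$, and $\nabla\mathcal R(skl^\top)l=(2s-2,\,3s-2)^\top\ne0$.

## 5 Conclusion and Limitations

In the single-example SignSGD model, the LoRA+ ratio lets the adapter grow without erasing the randomness that distinguishes its components. With $B_0=0$, a shared rate either locks the rank or learns slowly, at a cost that can be exactly of order $\sqrt n$.

The mechanism needs the first gradients to have rank one, and we do not claim that it explains the gains observed with large batches of tokens. In fact, full-batch sign descent solves the matching task in two steps with a shared rate (Remark 1). Our training times concern one adapter and constant rates, and we give no upper limit on useful ratios. We do not know whether the exponent $1/4$ in Theorem 2 can be raised to $1/2$, and Theorem 4 gives no rate. We have not run experiments.

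## References

- Chen, N., Villar, S., Hayou, S. (2026). Learning rate scaling across LoRA ranks and transfer to full finetuning. arXiv:2602.06204.
- Hayou, S., Ghosh, N., Yu, B. (2024a). LoRA+: Efficient low rank adaptation of large models. arXiv:2402.12354.
- Hayou, S., Ghosh, N., Yu, B. (2024b). The impact of initialization on LoRA finetuning dynamics. arXiv:2406.08447.
- Hu, E. J., et al. (2021). LoRA: Low-rank adaptation of large language models. arXiv:2106.09685.
- Kingma, D. P., Ba, J. (2015). Adam: A method for stochastic optimization. ICLR.
- Lee, Y.-A., Ko, C.-Y., Chen, P.-Y., Yeh, M.-Y. (2026). Learning rate matters: Vanilla LoRA may suffice for LLM fine-tuning. arXiv:2602.04998.
- Li, X., Sha, Z., Yang, C., Shi, D. (2026). A categorical atlas of parameter-efficient fine-tuning: Cones, orbits, and gauges. arXiv:2610.12728.
- Li, Z., Luo, Y., Lyu, K. (2021). Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning. ICLR.
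- Liao, D., Yu, Y. (2026). Rethinking LoRA initialization for robust asymmetric learning rates. arXiv:2610.32142.
- Liu, C., Wang, Z., Dong, Y., Lei, Q. (2026). Spectral and subspace dynamics of LoRA in supervised fine-tuning and reinforcement learning. arXiv:2611.08414.
- Maennel, H., Bousquet, O., Gelly, S. (2018). Gradient descent quantizes ReLU network features. arXiv:1803.08367.
- Schulman, J., et al. (2025). LoRA without regret. Thinking Machines Lab.
- van der Vaart, A. W., Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Vasudeva, B., et al. (2025). The rich and the simple: On the implicit bias of Adam and SGD. Preprint.

## Appendix A: Proofs

### A.1 Proof of Theorem 1 and Corollary 1

Let $\mathcal F_t$ be generated by the initialization and the first $t$ examples. Given $Z_t$, the variable $a_j^0\cdot Z_t$ is a centered Gaussian with variance in $(0,K]$. Hence the classes are almost surely well defined, and a union bound gives the tail estimate in the theorem.

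Fix $t\ge3$ and a nonempty class, and write $D$ for its displacement. By condition 3,
$$D^{t-1}=D^{s-1}\pm\eta_A\operatorname{sign}(Z_s)\quad\text{for some }s\in\{t-2,t-1\}\text{ with }s\ge2.$$
For each fixed $s\ge2$, the vector $D^{s-1}$ is $\mathcal F_{s-1}$-measurable, since $D^1=0$ and the classes are $\mathcal F_2$-measurable. Condition on $\mathcal F_{s-1}$ and $Z_t$, and apply condition 2 to $Z_s$. For each fixed sign,
$$\mathbb P\big(|(D^{s-1}\pm\eta_A\operatorname{sign}(Z_s))\cdot Z_t|\le L\big)\le K\max\{L/N,\,n^{-1/2}\}.$$
There are two classes, two values of $s$, two signs and at most $T$ values of $t$. Outside these events and the event $\{\max_{j,t}|a_j^0\cdot Z_t|>L\}$, inequality (2) holds. Proposition 1 now gives the theorem.

For the first part of the corollary, take $L^2=6K\log n$. For the second, use $\|b_j^t\|_\infty\le T\eta_B$, $\|a_j^t-a_j^0\|_\infty\le T\eta_A$ and $\|Z\|_1\le\sqrt K\,n$ to get
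$$\mathbb E\max_{t\le T}\|r^{-1}B_tA_tZ\|_\infty\le\sqrt K\,\frac{TN}\Lambda(1+TN).$$
This tends to zero because $TN=o(\sqrt\Lambda)$. ∎

### A.2 Reduction of the Toy Models

We use the following maximal inequality for VC classes (van der Vaart and Wellner, 1996, Lemma 2.6.18 and Theorems 2.6.7 and 2.14.1). Let $X_i$ be i.i.d. in $\mathbb R^d$ with $\mathbb Eh(X_1)^2<\infty$, and let $H$ range over intersections of two open half-spaces. Then
$$\mathbb E\sup_H\Big|\frac1n\sum_{i\le n}h(X_i)\mathbf 1_H(X_i)-\mathbb E\,h(X_1)\mathbf 1_H(X_1)\Big|=O(n^{-1/2}).$$

Put $\kappa=\sqrt{2/\pi}$ and $\Phi_U(x)=U^\top\operatorname{sign}(Ux)/(\kappa n)$, so that $\mathbb E\Phi_U(x)=\hat x$. Apply the inequality to the coordinate functions, and Chebyshev's inequality to $U^\top U$. For a suitable constant $K_0$ and $\delta=K_0/\sqrt n$, with probability at least $0.99$,
$$\sup_x\|\Phi_U(x)-\hat x\|\le\delta,\qquad\|U^\top U/n-I\|\le\delta,\qquad\text{and likewise for }V.\tag{3}$$
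Except in Theorem 4(a), we condition on matrices satisfying (3). All estimates are uniform over such matrices.

Let $p_j=V^\top b_j/n$ and $q_j=U^\top a_j$, so that $F=\frac1r\sum_jp_jq_j^\top$. In both tasks, $g_t$ is a negative multiple of $Ve_t$, where
$$e_t=(M-F_{t-1})x_t+\xi_t\quad\text{(regression)},\qquad e_t=y_tz_t\quad\text{(matching)}.$$
Thus (1) becomes
$$
\begin{aligned}
p_j^t&=p_j^{t-1}+\kappa\eta_B\operatorname{sign}(q_j^{t-1}\cdot x_t)\,\Phi_V(e_t),\\
q_j^t&=q_j^{t-1}+\kappa N\operatorname{sign}(p_j^{t-1}\cdot e_t)\,\Phi_U(x_t).
\end{aligned}\tag{4}
$$

The $q_j^0$ are independent with law $\mathcal N(0,U^\top U/n)$. Let $Q_t$ be the matrix with columns $q_j^t$. For $r\ge d$, fix $L=L(d,r)\ge1$ such that the event
$$\mathcal I=\{L^{-1}\le\|q_j^0\|\le L\text{ for all }j,\ \ \sigma_d(Q_0)\ge2/L\}$$
has probability at least $0.99$. Since $a_j^0\cdot Z_t=q_j^0\cdot x_t$, the last term in Theorem 1 is then at most $0.01$. On $\mathcal I$, (4) gives
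$$\|p_j^t\|\le2t\eta_B,\qquad\|q_j^t-q_j^0\|\le2tN,\qquad\|F_t\|_F\le\frac{2tN}\Lambda(L+2tN).\tag{5}$$

**Verification of Assumption 1.** Condition 1 follows from (3). Also by (3), $n^{-1}\operatorname{sign}(Ux)\cdot Ux'$ is within $\delta$ of $\kappa\,x\cdot x'$. Given $x'$, the latter has a bounded density when $d\ge3$. This proves condition 2.

For condition 3, the difference $q_j^t-q_j^0$ lies in a deterministic finite set, while $q_j^0$ has a density. So almost surely $q_j^t\ne0$ for all $t$, and hence $q_j^{t-1}\cdot x_t\ne0$. By (4), $p_j^{t-1}=0$ therefore implies $p_j^t\ne0$. In particular, $p_j^1\ne0$. The conditional law of $e_t$ gives no mass to hyperplanes, so almost surely $p_j^{t-1}\cdot e_t$ vanishes only when $p_j^{t-1}=0$. This proves condition 3.

For $Z=\operatorname{ReLU}(Ux)$, the same maximal inequality shows that, with probability at least $0.99$, $n^{-1}\operatorname{sign}(Z)\cdot Z'$ is uniformly within $O(n^{-1/2})$ of $(1+x\cdot x')/(2\sqrt{2\pi})$. Conditions 1 and 2 follow in the same way.

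### A.3 Proof of Theorem 2

**Lower bound.** Let $T\le c\Lambda^{1/4}$ with $c$ small.

If $N\ge\Lambda^{1/4}$, Theorem 1 gives $\operatorname{rank}F_t\le2$ for all $t\le T$ with probability at least $0.99-8KLc\ge0.9$. On this event, $\mathcal R(F_t)\ge\sum_{i\ge3}\sigma_i(M)^2>\varepsilon$ by the Eckart–Young theorem.

If $N<\Lambda^{1/4}$, then (5) gives $\|F_t\|_F\le2c(L+2c)$ on $\mathcal I$. Since $\|M\|_F^2>\varepsilon$, again $\mathcal R(F_t)>\varepsilon$.

**Upper bound.** For $e=Ex+\xi$, define
$$h(E,q)=\mathbb E[\operatorname{sign}(q\cdot x)\,\hat e\cdot Eq].$$
This function is continuous by dominated convergence, and it vanishes when $Eq=0$. We claim that it is positive otherwise. Let $x'$ be the reflection of $x$ in $q^\perp$, and put $e'=Ex'+\xi$. Then
$$h(E,q)=\tfrac12\mathbb E[\operatorname{sign}(q\cdot x)(\hat e-\hat e')\cdot Eq].$$
The vector $\operatorname{sign}(q\cdot x)Eq$ is almost surely a positive multiple of $e-e'$. Moreover,
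$$(\hat e-\hat e')\cdot(e-e')=(\|e\|+\|e'\|)(1-\hat e\cdot\hat e'),$$
which is almost surely positive because $\xi$ has a density. This proves the claim.

Let $\mathcal Q=\{Q:\max_j\|q_j\|\le2L,\ \sigma_d(Q)\ge1/L\}$. By compactness, there is $h_0>0$ such that
$$\frac1r\sum_jh(E,q_j)\ge h_0\quad\text{whenever }Q\in\mathcal Q\text{ and }\varepsilon\le\|E\|_F^2\le100\|M\|_F^2.$$
Put $S=100\|M\|_F^2/(\kappa h_0)$. Take a small constant $\eta_B=\eta\le1$, so that $N=\eta\Lambda$, and let $T=\lceil S/\eta\rceil$.

Suppose that $\Lambda$ is small enough in terms of $S$ and $\eta$, which is the meaning of $\lambda\ge Cn$. By (5), on $\mathcal I$ we have for all $t\le T$
$$Q_t\in\mathcal Q,\qquad\Big\|F_t-F_{t-1}-\frac1r\sum_j(p_j^t-p_j^{t-1})(q_j^{t-1})^\top\Big\|_F\le\eta^2.\tag{6}$$
Indeed, each $q_j$ moves by at most $2(S+1)\Lambda$ in total. The remainder in (6) is $\frac1r\sum_jp_j^t(q_j^t-q_j^{t-1})^\top$, whose norm is at most $4(S+1)\eta\Lambda$.

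Let $E_t=M-F_t$, and let $\tau$ be the first time that $\|E_t\|_F^2$ leaves $(\varepsilon,100\|M\|_F^2)$. On $\mathcal I\cap\{t\le\tau\}$, (3), (4) and (6) give
$$\mathbb E\big[\|E_t\|_F^2-\|E_{t-1}\|_F^2\mid\mathcal F_{t-1}\big]\le-2\kappa h_0\eta+C\eta(\eta+\delta)\le-\kappa h_0\eta$$
for small $\eta$ and large $n$. Summing, conditionally on $\mathcal I$,
$$\mathbb E\|E_{\tau\wedge T}\|_F^2+\kappa h_0\eta\,\mathbb E(\tau\wedge T)\le\|M\|_F^2.$$
By Markov's inequality, an exit through the upper endpoint by time $T$ has probability at most $0.01$, and so does $\{\tau>T\}$. Otherwise the risk reaches $\varepsilon$ by time $T$. ∎

### A.4 Proof of Theorem 3

In the matching task, $e_t$ does not depend on the parameters. Each rescaled component $(u,w)=\big(q_j/(\kappa N),\,p_j/(\kappa\eta_B)\big)$ is therefore a Markov chain:
$$u_t=u_{t-1}+\operatorname{sign}(w_{t-1}\cdot e_t)\Phi_U(x_t),\qquad w_t=w_{t-1}+\operatorname{sign}(u_{t-1}\cdot x_t)\Phi_V(e_t).$$
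The pair $(x,e)$ is uniform among pairs of unit vectors with $x\cdot e>0$. Let $\mu=(\mathbb E|x\cdot v|)^2$, where $v$ is any unit vector. Then $\mathbb E[x\mid e]=\sqrt\mu\,e$, and hence $\mathbb E[\operatorname{sign}(w\cdot e)x]=\mu\hat w$. The same holds with $x$ and $e$ exchanged, so
$$u_t=u_0+\mu\sum_{s<t}\hat w_s+\zeta_t,\qquad w_t=w_0+\mu\sum_{s<t}\hat u_s+\zeta'_t.\tag{7}$$
Each error term is a martingale with increments of norm at most $2$, plus a term of norm at most $\delta t$. For $t\le n$ we have $\delta t\le K_0\sqrt t$. Azuma's inequality, applied to each coordinate, shows that for large $R$,
$$\|\zeta_t\|,\|\zeta_t'\|\le(R+t)^{2/3}\quad\text{for all }t\le n,\tag{8}$$
except with probability at most $C\sum_te^{-c(R+t)^{1/3}}$. This tends to zero as $R\to\infty$, uniformly in $n$ and in the starting point.

We first show that a large aligned component keeps its direction, and then that a small component becomes large and aligned in bounded time.

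**Lemma 1.** *For $0<\theta\le1/4$ and $\gamma>0$ there is $R$ with the following property. If $u_0,w_0$ have norms at least $R$ and lie within angle $\theta$ of a unit vector $v$, then with probability at least $1-\gamma$, both $u_t$ and $w_t$ are nonzero and within angle $2\theta$ of $v$ for all $t\le n$.*

*Proof.* Work on the event (8), and put $\tilde u_s=u_s-\zeta_s$ and $\tilde w_s=w_s-\zeta_s'$. Suppose that the conclusion holds before time $t$. By (7), for all $s\le t$,
$$v\cdot\tilde u_s,\ v\cdot\tilde w_s\ge\mu(R+s)/2.$$
So the directions of $u_s$ and $\tilde u_s$ differ by at most $C(R+s)^{-1/3}$, and likewise for $w_s$.

Let $\theta_s$ be the larger of the angles that $\tilde u_s$ and $\tilde w_s$ make with $v$. The cone of angle $\theta_s<\pi/2$ around $v$ is convex. It therefore contains $\tilde u_s+\mu\tilde w_s/\|\tilde w_s\|$, a vector of norm at least $\mu(R+s)/2$. This vector is within $C(R+s)^{-1/3}$ of $\tilde u_{s+1}=\tilde u_s+\mu\hat w_s$. The same argument applies to $\tilde w_{s+1}$, so
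$$\theta_{s+1}\le\theta_s+C(R+s)^{-4/3}.$$
Summing over $s<t$, the angles of $u_t$ and $w_t$ with $v$ are at most $\theta+C'R^{-1/3}$. For large $R$ this is at most $2\theta$, which closes the induction. ∎

**Lemma 2.** *For $\theta,\gamma,R>0$ there is $t_0$ such that the following holds for large $n$. Suppose that $w_0=0$, $\|u_0\|\le1$, and almost surely $u_t\ne0$ for all $t$. Then with probability at least $1-\gamma$, the vectors $u_{t_0},w_{t_0}$ have norms at least $R$ and make an angle at most $\theta$.*

*Proof.* For a constant $H\ge1$, consider
$$Y(u,w)=\|u+w\|-\sqrt{H^2+\|u-w\|^2}.$$
We show that $Y$ has uniformly positive drift when $u\ne0$.

First replace $\Phi_U$ and $\Phi_V$ by the identity. Then $u\pm w$ has the increment $\iota_\pm=\operatorname{sign}(w\cdot e)x\pm\operatorname{sign}(u\cdot x)e$. With $\rho=\|u\|+\|w\|$ and $\chi=\hat u\cdot\hat w$,
$$(u+w)\cdot\mathbb E\iota_+=\mu\rho(1+\chi),\qquad(u-w)\cdot\mathbb E\iota_-=-\mu\rho(1-\chi).\tag{9}$$

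Let $v$ be the direction of $u+w$. If $u+w=0$, let $v$ be any unit vector; in that case $\mathbb E\iota_+=0$ and $\chi=-1$. Let $P$ be the projection onto $v^\perp$. Every $y\ne0$ satisfies $\|y\|\ge v\cdot y+\|Py\|^2/(2\|y\|)$. Also, almost surely,
$$\|P\iota_+\|\ge\min_{s\in\{-1,0,1\}}\|P(e+sx)\|>0,$$
and the law of this minimum does not depend on $v$. Taking $y=u+w+\iota_+$, we obtain a constant $c_1>0$ such that
$$\mathbb E\|u+w+\iota_+\|-\|u+w\|\ge\mu(1+\chi)+\frac{c_1}{\rho+2}.$$

By (9) and the concavity of the square root, the expected increase of $\sqrt{H^2+\|u-w\|^2}$ is at most $-\mu\rho(1-\chi)/(H+\rho)+2/H$. The drift of $Y$ is thus at least
$$\frac{2\mu\rho}{H+\rho}+\frac{c_1}{\rho+2}-\frac2H\ \ge\ \min\Big\{\frac\mu{\sqrt H},\frac{c_1}{\sqrt H+2}\Big\}-\frac2H,$$
as one sees by separating the cases $\rho\ge\sqrt H$ and $\rho<\sqrt H$. Fix $H$ so that the right side is positive. Restoring $\Phi_U$ and $\Phi_V$ changes the drift by at most $4\delta$, so it remains bounded below by a positive constant.

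The increments of $Y$ are bounded, and $Y(u_0,w_0)\ge-H$. By Azuma's inequality, $\|u_{t_0}+w_{t_0}\|\ge ct_0$ with probability tending to one as $t_0\to\infty$. For fixed $t_0$ and large $n$, (9) also gives $\mathbb E\|u_{t_0}-w_{t_0}\|^2\le1+5t_0$. Hence $\|u_{t_0}-w_{t_0}\|\le t_0^{2/3}$ except with probability $O(t_0^{-1/3})$. These two estimates prove the lemma. ∎

**Lemma 3.** *Let $d\ge4$, and let $\mathcal K$ be the set of positive semidefinite matrices of trace one and rank at most two. There is $\theta\in(0,1/4]$ such that $\mathcal R(F)>1/10$ whenever $\operatorname{rank}F\le2$, or a positive multiple of $F$ is within $4\theta$ of $\mathcal K$ in operator norm.*

*Proof.* Let $\operatorname{err}(F)=\mathbb P(yz^\top Fx\le0)$, so that $\mathcal R(F)\ge(\log2)\operatorname{err}(F)$. To compute $\operatorname{err}$, we may take $x$ and $z$ to be standard Gaussian.

Suppose that $\operatorname{rank}F\le2$. Split $x=x'+x''$ and $z=z'+z''$ orthogonally, where $x'',z''$ lie in a fixed $(d-2)$-dimensional subspace of $\ker F$. Negating $x''$ preserves the law of the data and the score. It reverses the label on the event $|x''\cdot z''|>|x'\cdot z'|$, which has probability at least $1/2$ because $d-2\ge2$. Hence $\operatorname{err}(F)\ge1/4$.

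The function $\operatorname{err}$ is invariant under positive scaling. It is continuous at every $F\ne0$, since a nonzero bilinear form vanishes on a null set. By compactness, $\operatorname{err}\ge1/5$ on a uniform neighborhood of $\mathcal K$. Finally, $(\log2)/5>1/10$. ∎

**Lower bound for `Init[1]`.** Take $\theta$ from Lemma 3 and put $\gamma=0.01/r$. Take $R$ from Lemma 1, and then $t_0$ from Lemma 2. Let $N_0=\max\{L/\kappa,\,800KLt_0\}$.

Suppose that $N\ge N_0$. On $\mathcal I$, every component starts with $\|u_0\|\le1$, and we showed in A.2 that $u_t\ne0$ almost surely. Combine Theorem 1, Lemma 2, and Lemma 1 applied from time $t_0$. With probability at least $0.95$, both of the following hold:

- $\operatorname{rank}B_t\le2$ for all $t\le t_0$.
- For all $j$ and $t_0\le t\le n$, both $p_j^t$ and $q_j^t$ are within angle $2\theta$ of $v_j:=\hat p_j^{\,t_0}$.

By the first property, the $v_j$ span at most two dimensions. By the second, for $t_0\le t\le n$ a positive multiple of $F_t$ is a convex combination of matrices that are each within $4\theta$ of $v_jv_j^\top$. It is therefore within $4\theta$ of $\mathcal K$. Lemma 3 gives $\mathcal R(F_t)>1/10$ for all $t\le n$. This proves the last assertion of the theorem for `Init[1]`.

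Suppose instead that $N<N_0$. For $t\le c\sqrt\Lambda$ and small $c$, (5) gives $\|F_t\|_F\le2cN_0(L+2cN_0)\le1/2$ on $\mathcal I$. The risk is $1$-Lipschitz in operator norm, so $\mathcal R(F_t)\ge\log2-1/2>1/10$. The two cases together give $T_\varepsilon(\lambda)\ge c\sqrt\Lambda$.

**Upper bound for `Init[1]`.** The risk $\mathcal R(sI)$ decreases to zero as $s\to\infty$. Fix $S\ge1$ with $\mathcal R(SI)\le\varepsilon/2$, and let $\theta$ now be a small constant depending on $d$ and $\varepsilon$. Write $q_j^0=\ell_jv_j$ with $\ell_j=\|q_j^0\|$. Let $\bar\ell\le\sqrt d$ be the mean norm of a standard Gaussian vector in $\mathbb R^d$. By (3) and the law of large numbers, for $r\ge r_0(d,\varepsilon)\ge d$, with probability at least $0.99$,
$$\Big\|\frac dr\sum_jv_jv_j^\top-I\Big\|\le\theta,\qquad\Big\|\frac d{r\bar\ell}\sum_j\ell_jv_jv_j^\top-I\Big\|\le\theta.\tag{10}$$

Take $N=\nu$ for a small constant $\nu\le1/2$, and put $t_1=\lceil\nu^{-1/2}\rceil$. On $\mathcal I$, component $j$ has $\|u_0\|\ge1/(L\nu)$. Hence $\hat u_t=v_j+O(\sqrt\nu)$ for $t\le t_1$. By (7), and (8) with $R=t_1$,
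$$w_{t_1}=\mu t_1(v_j+o(1))$$
with probability $1-o(1)$ as $\nu\to0$. For small $\nu$ we can therefore apply Lemma 1 from time $t_1$ with $v=v_j$. Substitute its conclusion into (7). Conditionally on $\mathcal I$, with probability at least $0.99$, for all components and all $1/\nu\le t\le n$,
$$\|u_t-u_0-\mu tv_j\|,\ \|w_t-\mu tv_j\|\le2t_1+2\theta\mu t+(t_1+t)^{2/3}\le3\theta\mu t.$$

Put $\tau=\kappa\mu\nu t$. Since $\eta_B=\nu/\Lambda$, these bounds say that
$$q_j^t=(\ell_j+\tau)(v_j+O(\theta)),\qquad p_j^t=\frac\tau\Lambda(v_j+O(\theta)),$$
with absolute implied constants. By (10), for a constant $C_d$ depending only on $d$,
$$\|F_t-\phi_tI\|\le C_d\theta\phi_t,\qquad\phi_t=\frac{\tau(\bar\ell+\tau)}{d\Lambda}.$$

Let $t$ be the first integer with $\phi_t\ge S$. Then $t\le1+\sqrt{dS\Lambda}/(\kappa\mu\nu)\le n$. Also $\tau\ge1$, because $\Lambda,S\ge1$ and $\sqrt d+1\le d$. Hence $t\ge1/\nu\ge2$, and $\phi_t\le4\phi_{t-1}<4S$. It follows that
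$$\mathcal R(F_t)\le\varepsilon/2+4SC_d\theta\le\varepsilon$$
for small $\theta$. Thus $T_\varepsilon(\lambda)\le C\sqrt\Lambda$.

**The case of `Init[2]`.** Put $A'=B^\top/\sqrt n$ and $B'=\sqrt nA^\top$, and exchange $(U,x)$ with $(V,z)$. The score and the task are unchanged. The pair $(A',B')$ starts from `Init[1]` and follows SignSGD with rates $\eta_A'=\eta_B/\sqrt n$ and $\eta_B'=\sqrt n\,\eta_A$. Hence $\lambda'=n/\lambda$ and $N'=\sqrt n\,\eta_B$, and all claims follow from those for `Init[1]`. ∎

**Remark 1 (Full Batches).** In the matching task, $\nabla\mathcal R(0)$ is a negative multiple of $I$. Run full-batch sign descent from `Init[1]` with the shared rate $\eta=\sqrt{h/n}$. Then $F_1\to0$, and (3) gives $p_j^2/\eta=2\kappa v_j+o(1)$ and $q_j^2/N=\kappa v_j+o(1)$. So $F_2=\frac{2\kappa^2h}r\sum_jv_jv_j^\top+o(1)$. By (10), its risk is at most $\varepsilon$ for $h=dS/(2\kappa^2)$.

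### A.5 Proof of Theorem 4

Given a scalar gradient history $\gamma_1,\dots,\gamma_t$, the Adam direction is $\psi_t=m_t/\sqrt{v_t}$. Here $m_t$ and $v_t$ are weighted averages of $\gamma_s$ and $\gamma_s^2$, with weights proportional to $\beta_1^{t-s}$ and $\beta_2^{t-s}$. The function $\psi_t$ is odd, invariant under positive scaling, and continuous away from the origin. By Cauchy–Schwarz,
$$\psi_t^2\le[(1-\beta_2)(1-\beta_1^2/\beta_2)]^{-1}.$$
Let $V_i$ be the rows of $V$, and define
$$\Psi_t^V(h_1,\dots,h_t)=\frac1n\sum_iV_i\,\psi_t(V_i\cdot h_1,\dots,V_i\cdot h_t).$$
Define $\Psi_t^U$ in the same way. With $G_s=\nabla\mathcal R(F_{s-1})$, the updates are
$$p_j^t=p_j^{t-1}-\eta_B\Psi_t^V\big((G_sq_j^{s-1})_{s\le t}\big),\qquad q_j^t=q_j^{t-1}-N\Psi_t^U\big((G_s^\top p_j^{s-1})_{s\le t}\big).$$

**Proof of (a).** We use the following continuity property. Suppose that a random history $h^{(n)}$ converges in probability to a deterministic $h\ne0$. Then $\Psi_t^V(h^{(n)})$ and $\Psi_t^U(h^{(n)})$ converge in probability to $\mathbb E[X\psi_t((X\cdot h_s)_s)]$, where $X\sim\mathcal N(0,I_d)$. To see this, apply the law of large numbers at $h$, and also to
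$$\|X\|\sup_{\|h'-h\|\le\rho}\big|\psi_t((X\cdot h_s')_s)-\psi_t((X\cdot h_s)_s)\big|.$$
The mean of this variable tends to zero with $\rho$, by dominated convergence.

Let $\eta$ be the shared rate. It suffices to consider subsequences along which $n\eta^2$ converges. If the limit is zero, the boundedness of $\psi_t$ gives $F_t\to0$. Otherwise $N\to\infty$. Put $u_j=q_j/N$ and $w_j=p_j/\eta$, so that $F=\frac{n\eta^2}r\sum_jw_ju_j^\top$ and $u_j^0\to0$. Since $\psi_t$ is odd, we may flip components so that $l\cdot q_j^0>0$. All limits below are in probability.

At the first step, $q_j^1=q_j^0$, $w_j^1\to\kappa\hat k$ and $F_1\to0$. The ratio $\|q_j^0\|/(l\cdot q_j^0)$ is bounded in probability, so
$$(G_1q_j^0,\,G_2q_j^1)/(l\cdot q_j^0)\to(-k,-k).$$
Consequently $w_j^2\to2\kappa\hat k$ and $u_j^2\to\psi_2(0,1)\kappa\hat l$. Thus $F_2\to skl^\top$ for some $s>0$, and by hypothesis $G_3u_j^2$ has a nonzero limit.

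Now let $t\ge3$. Suppose that $(u_j^s,w_j^s)$ has a deterministic limit independent of $j$ for every $s<t$. Then so do the histories $(G_su_j^{s-1})_{s\le t}$ and $(G_s^\top w_j^{s-1})_{s\le t}$. The first limit is nonzero in its third entry, and the second is nonzero in its second entry. Scale invariance and the continuity property extend the claim to time $t$. All components therefore have the same limit, and $F_t$ converges to a matrix of rank at most one.

**Proof of (b).** Suppose that a scalar history changes by at most $\rho$ per step. Then $|m_t-\gamma_t|\le C\rho$ and $|\sqrt{v_t}-|\gamma_t||\le C\rho$, where $C$ depends only on $\beta_1$ and $\beta_2$. Since $m_t\psi_t\ge2|m_t|-\sqrt{v_t}$ and $\psi_t$ is bounded,
$$\gamma_t\psi_t\ge|\gamma_t|-C'\rho.\tag{11}$$

Take $\eta_B=\eta\le1$ and $T=\lceil S/\eta\rceil$, with constants $S$ and $\eta$ chosen below. Under (3), the maps $\Psi_t^U$ and $\Psi_t^V$ are uniformly bounded. So (5) holds with different constants, and (6) holds on $\mathcal I$ once $\Lambda$ is small enough.

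Suppose that $t\le T$ and that $\varepsilon<\mathcal R(F_s)\le\mathcal R(0)$ for all $s<t$. Then $h_s=G_sq_j^{s-1}$ changes by at most $C\eta$ per step up to time $t$. By (11) and (3),
$$h_t\cdot\Psi_t^V(h_1,\dots,h_t)\ge\frac1n\|Vh_t\|_1-C\eta\ge\kappa(1-\delta)\|h_t\|-C\eta.$$
Strong convexity and $Q_{t-1}\in\mathcal Q$ give a positive lower bound on $\frac1r\sum_j\|G_tq_j^{t-1}\|$. Together with (6), this yields
$$\mathcal R(F_t)\le\mathcal R(F_{t-1})-2c\eta+C\eta^2,$$
where $c$ and $C$ do not depend on $S$ or $\eta$. Choose $\eta\le c/C$ and $S=\mathcal R(0)/c$. By induction, the risk decreases by at least $c\eta$ per step until it reaches $\varepsilon$, which happens by time $T$. ∎
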